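\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{mytheo}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mycor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{myrem}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks[4]

\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\lea}{\lesssim_{\alpha}}

\begin{document}

\title[Uniform Hanson-Wright Inequalities Beyond $\gamma_\alpha$]{Uniform Hanson-Wright Type Deviation Inequalities Beyond the $\gamma_{\alpha}$-Functional}
\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{$\alpha$-subexponential random variable, chain rule, generic chaining, uniform Hanson-Wright inequality, restricted isometry property}

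\begin{abstract}
We prove a uniform Hanson-Wright type deviation inequality for independent centered $\alpha$-subexponential variables, $0<\alpha\le1$, in which chaining over the matrices is applied only to the entries below a threshold. It contains the inequality of Dai and Su and can improve it by a power of the dimension. In particular, the $\gamma_\alpha$-functional can be replaced by $\gamma_2$ times an optimal logarithmic factor. The method also works with four moments only. As an application, we reduce the number of rows needed for the restricted isometry property of an $\alpha$-subexponential partial circulant matrix from $s^{2/\alpha}$ to $s$, up to logarithms. For $\alpha<1/2$ and $s\le n^{1-\epsilon}$ we obtain the exact order, $s\log^{2/\alpha}n$.
\end{abstract}

\maketitle

\section{Introduction and Main Results}

Let $\xi=(\xi_1,\dots,\xi_n)^\top$ have independent centered entries, and put
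\[
L=\max_i\|\xi_i\|_{\Psi_\alpha},\qquad \|\xi_i\|_{\Psi_\alpha}=\inf\{t>0:\E\exp(|\xi_i|^\alpha/t^\alpha)\le2\}.
\]
The entries are called $\alpha$-subexponential if $L<\infty$. For $\alpha=2$ and a fixed $m\times n$ matrix $A$, the Hanson-Wright inequality \cite{RV13} gives
\[
\big\|\|A\xi\|_2^2-\E\|A\xi\|_2^2\big\|_{L_p}\lesssim L^2\big(\sqrt p\,\|A^\top A\|_F+p\|A\|^2\big),\qquad p\ge2,
\]
where $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|$ the spectral norm. We state deviation inequalities through moments, since $\|Z\|_{L_p}\le b$ implies $\PP\{Z>eb\}\le e^{-p}$.

Applications to structured random matrices require a bound for
\[
Z_\cA(\xi)=\sup_{A\in\cA}\big|\|A\xi\|_2^2-\E\|A\xi\|_2^2\big|,
\]
where $\cA$ is a bounded family of $m\times n$ matrices. Write $\|A\|_c=\max_i\|Ae_i\|_2=\|A^\top\|_{l_2\to l_\infty}$ for the largest column norm. Let $M$, $M_c$, $M_F$ and $Q$ be the suprema over $\cA$ of $\|A\|$, $\|A\|_c$, $\|A\|_F$ and $\|A^\top A\|_F$. We abbreviate Talagrand's functionals (see \eqref{gamma}) by $\gamma_2=\gamma_2(\cA,\|\cdot\|)$ and $\gamma^c_\beta=\gamma_\beta(\cA,\|\cdot\|_c)$.

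For subgaussian entries, Krahmer, Mendelson and Rauhut \cite{KMR} bounded $Z_\cA(\xi)$ with main term $\gamma_2(\gamma_2+M_F)$. Dai, Su, Ulyanov and Wang \cite{DSUW} treated $1\le\alpha\le2$. For $0<\alpha\le1$, Theorem 1.1 of Dai and Su \cite{DS} reads (see Remark \ref{rem}(iv) about the norm)
\begin{equation}\label{DS}
\|Z_\cA(\xi)\|_{L_p}\lea L^2\Big(\Gamma(\Gamma+M_F)+\sqrt p\,(Q+M\Gamma)+p^{1/\alpha}M_c\Gamma+p^{2/\alpha}M^2\Big),
\end{equation}
where $\Gamma=\gamma_2+\gamma_\alpha^c$. The recent bounds of Diao, Hu, Ulyanov and Wang \cite{DHUW}, for matrices with independent rows or columns, also use a $\gamma_\alpha$-functional. The concentration inequalities of \cite{KZ,Sam} and the moment estimates of \cite{ALM,BMM,Zhao} answer a different question, since they take the expected supremum of a chaos as an input.

The functional $\gamma_\alpha$ is often much too large. For a $d$-dimensional unit ball in its own norm it is of order $d^{1/\alpha}$, while $\gamma_2$ is of order $\sqrt d$. This is why the restricted isometry results of \cite{DS,DSUW,DHUW} need at least $s^{2/\alpha}$ rows for sparsity $s$. Our aim is to remove this loss.

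Fix a threshold $\tau\ge1$ and put $t_k=2^k\tau$. We split a random vector $\eta$ into the layers
\[
\eta^{(0)}_i=\eta_i\mathbf 1_{\{|\eta_i|\le\tau\}},\qquad \eta^{(k)}_i=\eta_i\mathbf 1_{\{t_{k-1}<|\eta_i|\le t_k\}},\quad k\ge1.
\]
Let $\gamma^c_{\alpha,\tau}$ be defined like $\gamma^c_\alpha$, with the weights $2^{r/\alpha}$ lowered to $b_r=\min\{2^{r/\alpha},\tau^{1-\alpha}2^r\}$. The bottom layer will be controlled by
\[
\Gamma_\tau=\min\big\{\gamma_2+\gamma^c_{\alpha,\tau},\ \tau^{1-\alpha/2}\gamma_2\big\}\le\Gamma .
\]
For the other layers, let $w_\cA(\eta)=\sup_{\|v\|_2\le1}\E\sup_{A\in\cA}|\la v,A\eta\ra|$ and
\[
W_\tau(\cA,\eta)=\sum_{k\ge1}w_\cA(\eta^{(k)}),\qquad
S_\tau(\cA,\eta)=\E\sup_{A\in\cA}\Big|\sum_{k\ge1}t_k\la g_k,A\eta^{(k)}\ra\Big|,
\]
where the $g_k$ are standard Gaussian vectors in $\R^m$, independent of each other and of $\eta$. These two widths involve only linear functions of $A$. They do not change when $\cA$ is replaced by its convex hull, and they can be estimated without covering numbers.

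Throughout, $\zeta$ has i.i.d.\ symmetric entries with $\PP\{|\zeta_i|>t\}=e^{-t^\alpha}$, and $W_\tau$, $S_\tau$ stand for $W_\tau(\cA,\zeta)$, $S_\tau(\cA,\zeta)$. Set
\[
U(\tau)=(\Gamma_\tau+W_\tau)(\Gamma_\tau+W_\tau+M_F)+MS_\tau,\qquad U^*=\inf_{\tau\ge1}U(\tau).
\]
Finally, let $\epsilon_p$ be the infimum of the radii for which at most $e^p$ balls of $\|\cdot\|_c$ cover $\cA$. Note that $\epsilon_p\le\min\{M_c,(2/p)^{1/\alpha}\gamma^c_\alpha\}$. Our main result is the following.

\begin{mytheo}\label{main}
Let $0<\alpha\le1$, let $\xi$ have independent centered $\alpha$-subexponential entries, and let $\cA$ be a bounded family of $m\times n$ matrices. Then for $p\ge2$,
\begin{equation}\label{maineq}
\|Z_\cA(\xi)\|_{L_p}\lea L^2\Big(U^*+\sqrt p\,Q+pM^2+p^{2/\alpha}M_c^2+p^{1/\alpha}\epsilon_pM_F\Big).
\end{equation}
\end{mytheo}

One choice of $\tau$ gives a bound in terms of the geometry of $\cA$ alone.

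\begin{mycor}\label{cor}
Suppose that $\cA$ has more than one element. Let $d$ be the dimension of its linear span and $\ell=\log(e+dM^2/\gamma_2^2)$. Then \eqref{maineq} holds with $U^*$ replaced by $\Gamma_*(\Gamma_*+M_F)$, where
\[
\Gamma_*=\min\big\{\gamma_2+\gamma_\alpha^c,\ \ \gamma_2+\ell^{1/\alpha-1}\gamma_1^c,\ \ \ell^{1/\alpha-1/2}\gamma_2\big\}.
\]
\end{mycor}

\begin{myrem}\label{rem}
(i) Theorem \ref{main} implies \eqref{DS} for every $\cA$ and $p$. Indeed, $W_\tau,S_\tau\to0$ as $\tau\to\infty$ by \eqref{dim}, so $U^*\le\Gamma(\Gamma+M_F)$, and $p^{1/\alpha}\epsilon_p\lea\Gamma$. Moreover, $p^{2/\alpha}$ now multiplies $M_c^2$ rather than $M^2$.

(ii) The factor $\ell^{1/\alpha-1/2}$ is optimal. Let $D_{k,n}$ be the set of vectors in the Euclidean unit ball of $\R^n$ with at most $k$ nonzero coordinates, and let $\cA=\{x^\top:x\in D_{k,n}\}$. Then $d=n$, $M=M_F=1$ and $\gamma_2^2\asymp k\log(en/k)$. Corollary \ref{cor} gives
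\[
\E Z_\cA(\zeta)\lea k\log^{2/\alpha}(en/k).
\]
This is the true order for all $k\le n$, by \eqref{top} and $Z_\cA(\zeta)\ge|\zeta_1^2-\E\zeta_1^2|$. On the other hand, $\cA$ has $2^k\binom nk$ points that are $k^{-1/2}$-separated in $\|\cdot\|_c$. Hence $\gamma^c_\alpha\gtrsim_\alpha k^{-1/2}(k\log(en/k))^{1/\alpha}$, and \eqref{DS} loses a factor of order at least $k^{2/\alpha-2}$. Section 4 shows a polynomial gain for $\alpha=1$ as well.

(iii) The last term of \eqref{maineq} cannot be dropped. Put $p=k^{2/3}$ and $a=k^{2/5}p^{-1/\alpha}$ with $k$ large. Let $F$ have $k$ orthonormal rows and $\|F\|_c\le a$, and let $\cA=\{[F,au]:u\in\R^k,\|u\|_2\le1\}$. Comparing $u$ with $-u$ gives $Z_\cA(\zeta)\ge2a|\zeta_n|\,\|F(\zeta_i)_{i<n}\|_2$. So $\|Z_\cA(\zeta)\|_{L_p}\gtrsim_\alpha k^{9/10}$, whereas the other four terms are $O(k^{5/6})$.

(iv) In \cite{DS} the norm $\|\cdot\|_{l_2\to l_\infty}$ is applied to $A$, which gives the largest row norm. The proof there needs it applied to $A^\top$, as in \eqref{DS}. The distinction matters. For $\cA=\{ue_i^\top:i\le n\}$ with $u=m^{-1/2}(1,\dots,1)^\top$ and $m\to\infty$, the row version would give $\E\max_i\zeta_i^2\lea\log n$, which is false.
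\end{myrem}

Our treatment of the upper layers does not use the form of the tails, so it also gives a result under a moment assumption.

\begin{mytheo}\label{four}
Let $\xi$ have independent centered entries with $\E\xi_i^4\le1$, and let $\cA$ be a bounded family spanning a space of dimension $d$. For $\tau\ge1$ put
\[
\mu_\tau=\max_i\big(\E\xi_i^4\mathbf 1_{\{|\xi_i|>\tau\}}\big)^{1/2},\qquad G=\tau(\gamma_2+M)+\mu_\tau\sqrt d\,M .
\]
Then $\E Z_\cA(\xi)\lesssim G(G+M_F)$. In particular,
\begin{equation}\label{BY}
\E Z_\cA(\xi)\lesssim\sqrt d\,MM_F+dM^2 .
\end{equation}
\end{mytheo}

Inequality \eqref{BY} extends the norm bounds of Lata\l a \cite{Lat} and Vershynin \cite{Ver} to arbitrary linear spaces of matrices. Those bounds correspond to $A_x\xi=\Xi x$ and $A_x\xi=B\Xi x$, where $\Xi$ is the matrix filled with the entries of $\xi$, $B$ is fixed and $x$ runs over the unit sphere. No moment $q\in[2,4)$ suffices in \eqref{BY}: take $\Xi$ of size $d\times d$, with entries equal to $\pm d^{2/q}$ with total probability $d^{-2}$ and to $0$ otherwise.

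The bottom layer is handled by the chaining of \cite{KMR,DS}. For the other layers we start from an idea of Bednorz, Martynek and Meller \cite{BMM}, who bound a decoupled Gaussian chaos by applying Maurer's chain rule \cite{Mau} conditionally on one of the two vectors. A Bernoulli chain rule was proved in \cite{CR}. These rules rest on subgaussian concentration, which fails for $\zeta$. Our main new tool is Proposition \ref{chainrule}, a chain rule that treats all layers at once by starting each of them at its own level of a common chain. Splitting entries by magnitude is itself a classical device; see \cite{Ver}.

Section 2 collects notation and auxiliary results. Section 3 proves the results above. Section 4 applies the method to partial random circulant matrices.

\section{Preliminaries}

\subsection{Notations}
We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$. Subscripts list the parameters on which $C$ may depend, and $\asymp$ means inequalities in both directions. A tilde denotes an independent copy, $(\varepsilon_i)$ is an independent Rademacher sequence, and $D_y$ is the diagonal matrix with diagonal $y$. For a random vector $\eta$ in $\R^n$, put
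\[
N_\cA(\eta)=\sup_{A\in\cA}\|A\eta\|_2,\qquad Y_\cA(\eta)=\sup_{A\in\cA}|\la A\eta,A\tilde\eta\ra| .
\]
We write $M(\cR)$ and $M_c(\cR)$ for the radii of another family $\cR$, and
\[
\rho_p(\cR)=\sqrt p\,M(\cR)+p^{1/\alpha}M_c(\cR).
\]

Subsets $(T_r)_{r\ge0}$ of a metric space $(T,\varrho)$ are admissible if $|T_0|=1$ and $|T_r|\le2^{2^r}$. With the infimum over such sequences,
\begin{equation}\label{gamma}
\gamma_\beta(T,\varrho)=\inf\sup_{t\in T}\sum_{r\ge0}2^{r/\beta}\varrho(t,T_r).
\end{equation}
Passing to a subset increases such a functional by at most a factor $2$. By monotone convergence, we may therefore assume in all proofs that the families of matrices are finite.

A \emph{chain} on a finite subset $T\ni0$ of a vector space is a sequence of maps $\pi_r:T\to T$ such that $\pi_0\equiv0$, $|\pi_r(T)|\le2^{2^r}$, and $\pi_r$ is the identity for large $r$. We write $\Lambda_r=\pi_r-\pi_{r-1}$. The pair $(\pi_{r-1}t,\pi_rt)$ takes at most $4^{2^r}$ values.

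We use symmetrization and contraction \cite{LT} freely. In particular, if $\eta$ has independent symmetric entries, then deleting some of its layers does not increase the $L_p$ norm of a seminorm of $\eta$.

\subsection{Tails and Moments}

\begin{mylem}[Example 3 in \cite{KL}]\label{KLlem}
Let $0<\alpha\le1$ and $p\ge2$. For a vector $a$ and a symmetric matrix $B=(b_{ij})$,
\begin{align*}
\|\la a,\zeta\ra\|_{L_p}&\lea\sqrt p\,\|a\|_2+p^{1/\alpha}\|a\|_\infty,\\
\|\zeta^\top B\tilde\zeta\|_{L_p}&\lea\sqrt p\,\|B\|_F+p\|B\|+p^{1/2+1/\alpha}\|B\|_c+p^{2/\alpha}\max_{i,j}|b_{ij}|.
\end{align*}
\end{mylem}

\begin{mylem}\label{layers}
Let $0<\alpha\le1$, $\tau\ge1$ and $q\ge2$. Then
\begin{itemize}
\item[(i)] $\|\la a,\zeta^{(0)}\ra\|_{L_q}\lea\sqrt q\,\|a\|_2+\min\{q^{1/\alpha},\tau^{1-\alpha}q\}\|a\|_\infty$;
\item[(ii)] $\|\la a,\zeta^{(k)}\ra\|_{L_q}\lesssim\sqrt q\,t_k^{1-\alpha/2}\|a\|_2$ for $k\ge0$;
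\item[(iii)] $\sum_{k\ge1}\sup_{\|a\|_2\le1}\|\la a,\zeta^{(k)}\ra\|_{L_q}\lea q^{1/\alpha}$.
\end{itemize}
\end{mylem}

\begin{proof}
(i) The bound with $q^{1/\alpha}$ follows from Lemma \ref{KLlem} by contraction. If $|\lambda|\le\tau^{\alpha-1}/2$, then $|\lambda\zeta^{(0)}_i|\le|\zeta_i|^\alpha/2$, so
\[
\E e^{\lambda\zeta_i^{(0)}}\le1+\lambda^2\,\E\zeta_i^2e^{|\zeta_i|^\alpha/2}\le e^{C(\alpha)\lambda^2}.
\]
Bernstein's inequality gives the other bound.

(ii) We have $(\zeta_i^{(k)})^2\le t_k^{2-\alpha}|\zeta_i|^\alpha$ and $\E e^{|\zeta_i|^\alpha/2}=2$. Hence $\|\zeta_i^{(k)}\|_{\Psi_2}\le\sqrt2\,t_k^{1-\alpha/2}$.

(iii) Let $X=\la a,\zeta^{(k)}\ra$ with $\|a\|_2\le1$ and $k\ge1$. By Cauchy-Schwarz, $\|X\|_{L_2}\lea e^{-t_{k-1}^\alpha/4}\le e^{-t_k^\alpha/8}$. By H\"older's inequality and (ii),
\[
\|X\|_{L_q}\le\|X\|_{L_2}^{1/(q-1)}\|X\|_{L_{2q}}^{(q-2)/(q-1)}\lea\sqrt q\,t_k^{1-\alpha/2}e^{-t_k^\alpha/(8q)}.
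\]
Since $(t_k)$ is geometric, the sum over $k$ is at most $C(\alpha)\sqrt q\,q^{1/\alpha-1/2}$.
\end{proof}

For lower bounds, let $(\zeta_i^*)$ be the decreasing rearrangement of $(|\zeta_i|)$. Then
\begin{equation}\label{top}
\PP\Big\{\sum_{i\le k}(\zeta_i^*)^2\ge c(\alpha)k\log^{2/\alpha}(en/k)\Big\}\ge\frac34,\qquad 1\le k\le n.
\end{equation}
To see this, take $k$ disjoint blocks of $\lfloor n/k\rfloor$ coordinates. Each block maximum exceeds $c'(\alpha)\log^{1/\alpha}(en/k)$ with probability at least $7/8$. By Markov's inequality, at least half of them do so with probability at least $3/4$.

\subsection{Chaining and Convex Concentration}

\begin{mylem}\label{union}
For $r\ge1$, let $\mathcal X_r$ be a family of at most $4^{2^r}$ random variables in $L_{2^r}$. There is a random variable $\Theta$ with $\E\Theta\lesssim1$ such that, almost surely, $|X|\le\Theta\|X\|_{L_{2^r}}$ for all $r\ge1$ and $X\in\mathcal X_r$.
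\end{mylem}

\begin{proof}
The smallest such $\Theta$ satisfies $\PP\{\Theta>u\}\le\sum_{r\ge1}(4/u)^{2^r}\le32/u^2$ for $u\ge8$.
\end{proof}

For a subset $T\ni0$ of a Euclidean space, let $\omega(T)=\E\sup_{t\in T}|\la g,t\ra|$ with $g$ standard Gaussian. Generic chaining and the majorizing measure theorem \cite{Tal14} give
\begin{equation}\label{MM}
\E\sup_{t\in T}\Big|\sum_i\varepsilon_it_i\Big|\lesssim\gamma_2(T,\|\cdot\|_2)\asymp\omega(T).
\end{equation}
Thus a finite $T\ni0$ has a chain with $\sup_t\sum_{r\ge1}2^{r/2}\|\Lambda_rt\|_2\lesssim\omega(T)$.

Let $0\in T\subset\R^n$ and $\theta\in\R^n$. On $T$, the map $y\mapsto(\theta_i^2y_i^2)_i$ is Lipschitz from $l_\infty$ to $l_2$ with constant $2\|\theta\|_\infty\sup_{y\in T}\|D_\theta y\|_2$. So \eqref{MM} gives the familiar estimate (compare \cite{RV08})
\begin{equation}\label{Rud}
\E\sup_{y\in T}\Big|\sum_i\varepsilon_i\theta_i^2y_i^2\Big|\lesssim\|\theta\|_\infty\,\gamma_2(T,\|\cdot\|_\infty)\sup_{y\in T}\|D_\theta y\|_2 .
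\end{equation}

\begin{mylem}[Talagrand \cite{Tal95}]\label{convex}
Let $X_1,\dots,X_n$ be independent random vectors in the unit ball of a Euclidean space $H$. Let $T\subset H^n$ satisfy $\sum_i\|a_i\|_2^2\le\lambda^2$ for all $a\in T$. Then $f=\sup_{a\in T}|\sum_i\la a_i,X_i\ra|$ satisfies
\[
\|f\|_{L_q}\le\E f+C\sqrt q\,\lambda,\qquad q\ge1.
\]
\end{mylem}

This is the usual consequence of the convex distance inequality, because $f(x)-f(y)\le2\sum_i\|a_i\|_2\mathbf 1_{\{x_i\ne y_i\}}$ when $a$ attains the supremum at $x$.

\subsection{Comparison of Weak and Strong Moments}
Lata\l a and Strzelecka \cite[Theorem 1.1]{LS} proved that
\[
\Big\|\sup_{t\in T}|\la t,\eta\ra|\Big\|_{L_p}\lesssim_K\E\sup_{t\in T}|\la t,\eta\ra|+\sup_{t\in T}\|\la t,\eta\ra\|_{L_p}
\]
if the $\eta_i$ are independent and centered, and $\|\eta_i\|_{L_{2q}}\le K\|\eta_i\|_{L_q}$ for $q\ge2$. This applies to $\zeta$. By Lemma \ref{KLlem}, every seminorm $\phi$ on $\R^n$ therefore satisfies
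\begin{equation}\label{WS}
\|\phi(\zeta)\|_{L_p}\lea\E\phi(\zeta)+\sqrt p\sup_{\|y\|_2\le1}\phi(y)+p^{1/\alpha}\max_i\phi(e_i),\qquad p\ge2.
\end{equation}

\begin{mylem}\label{tails}
For a bounded family $\cR$ and $p\ge2$,
\begin{align*}
\|N_\cR(\zeta)\|_{L_p}&\lea\E N_\cR(\zeta)+\rho_p(\cR),\\
\|Y_\cR(\zeta)\|_{L_p}&\lea\E Y_\cR(\zeta)+\rho_p(\cR)\big(\E N_\cR(\zeta)+\rho_p(\cR)\big).
\end{align*}
\end{mylem}

\begin{proof}
The first bound is \eqref{WS} for $N_\cR$. For the second, let $\phi(y)=\E\sup_{R\in\cR}|\la R\zeta,Ry\ra|$. Using \eqref{WS} conditionally on $\tilde\zeta$, we get
\[
\|Y_\cR(\zeta)\|_{L_p}\lea\|\phi(\tilde\zeta)\|_{L_p}+\rho_p(\cR)\|N_\cR(\tilde\zeta)\|_{L_p}.
\]
Since $\phi(y)\le N_\cR(y)\,\E N_\cR(\zeta)$, a second use of \eqref{WS} gives $\|\phi(\tilde\zeta)\|_{L_p}\lea\E Y_\cR(\zeta)+\rho_p(\cR)\E N_\cR(\zeta)$.
\end{proof}

\subsection{Decoupling Inequalities}
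If $\eta$ has independent centered entries, the classical decoupling inequality \cite[Theorem 2.4]{KMR} gives
\begin{equation}\label{off}
\E\sup_{A\in\cA}\big|\|A\eta\|_2^2-\|AD_\eta\|_F^2\big|\le4\,\E Y_\cA(\eta).
\end{equation}
For $\alpha$-subexponential entries the diagonal can be included.

\begin{mylem}[Proposition 3.1 in \cite{DSUW} and Remark 2.3 in \cite{DS}]\label{dec}
In the setting of Theorem \ref{main}, $\|Z_\cA(\xi)\|_{L_p}\lea L^2\|Y_\cA(\zeta)\|_{L_p}$ for all $p\ge1$. In particular,
\begin{equation}\label{self}
\E N_\cA(\zeta)^2\lea M_F^2+\E Y_\cA(\zeta).
\end{equation}
\end{mylem}

\section{Proofs of the Main Results}

We first prove three propositions. The first controls the bottom layer, and is the argument of \cite{KMR,DS} with general weights. The other two control the upper layers.

\begin{mypro}\label{bottom}
Let $\eta$ be a random vector, $K\ge1$, and let $|\cdot|_r$, $r\ge0$, be matrix norms with $|\cdot|_{r+1}\le K|\cdot|_r$. Assume that
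\[
\|\la v,B\eta\ra\|_{L_{2^r}}\le K|B|_r\|v\|_2\qquad\text{for all }r\ge1,\ B,\ v,
\]
and that $\cA$ has an admissible sequence $(\cA_r)$ with $\sup_{A\in\cA}\sum_{r\ge0}\min_{A'\in\cA_r}|A-A'|_r\le G$. Then $\cB=\cA-\cA$ satisfies
\[
w_\cB(\eta)\lesssim_KG,\qquad \E Y_\cB(\eta)\lesssim_KG\,\E N_\cB(\eta).
\]
If $0\in\cA$, the same bounds hold with $\cA$ in place of $\cB$.
\end{mypro}

\begin{proof}
We may assume that $\cA_r=\cA$ for large $r$. Let $p_r(A)$ be a point of $\cA_r$ nearest to $A$ in $|\cdot|_r$. For each $B\in\cB$ fix a representation $B=A-A'$, and put $\pi_0B=0$ and $\pi_rB=p_{r-1}(A)-p_{r-1}(A')$ for $r\ge1$. This is a chain on $\cB$ with $\pi_1\equiv0$, and
\[
\sum_{r\ge1}|\Lambda_rB|_r\le\sum_{r\ge2}\big(K|B-\pi_rB|_{r-1}+K^2|B-\pi_{r-1}B|_{r-2}\big)\le4K^2G .
\]
Lemma \ref{union}, applied to the variables $\la v,(\Lambda_rB)\eta\ra$, gives the first bound. Next,
\[
\la B\eta,B\tilde\eta\ra=\sum_{r\ge1}\la(\Lambda_rB)\eta,(\pi_rB)\tilde\eta\ra+\sum_{r\ge1}\la(\pi_{r-1}B)\eta,(\Lambda_rB)\tilde\eta\ra .
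\]
Given $\tilde\eta$, the $r$-th term of the first sum has $L_{2^r}$ norm at most $K|\Lambda_rB|_rN_\cB(\tilde\eta)$. Apply Lemma \ref{union} conditionally and take expectations. The second sum is treated in the same way, given $\eta$. Finally, if $0\in\cA$, then $\cA\subset\cB$ and $N_\cB\le2N_\cA$.
\end{proof}

\begin{mypro}\label{chainrule}
Let $x^0,\dots,x^{k_0}$ be random vectors in $\R^n$ such that the vectors $X_i=(x_i^0,\dots,x_i^{k_0})$, $i\le n$, are independent and $\|X_i\|_2\le1$. Let $T$ be a finite subset of $(\R^m)^{k_0+1}$ containing $0$, and put $a_k=\max_{u\in T}\|u_k\|_2$. Then
\[
\E\max_{u\in T}\sup_{A\in\cA}\Big|\sum_k\la u_k,Ax^k\ra\Big|\lesssim M\omega(T)+\sum_ka_k\sum_{j\ge k}w_\cA(x^j).
\]
\end{mypro}

\begin{proof}
Assume $M>0$. Write $w_k=w_\cA(x^k)$ and $\bar w_k=\sum_{j\ge k}w_j$. The function $f(u)=\sup_A|\sum_k\la u_k,Ax^k\ra|$ is a random seminorm. Since $\sum_k\|A^\top u_k\|_2^2\le M^2\|u\|_2^2$, Lemma \ref{convex} gives
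\begin{equation}\label{fu}
\|f(u)\|_{L_q}\le\sum_kw_k\|u_k\|_2+C\sqrt q\,M\|u\|_2 .
\end{equation}

Take a chain on $T$ with $\sup_u\sum_r2^{r/2}\|\Lambda_ru\|_2\lesssim\omega(T)$. Let $r_k$ be the largest $r\ge1$ with $2^{r/2}M\le\bar w_k$, and let $r_k=0$ if there is none. For $r\ge1$ put $I_r=\{k:r_k<r\}$. If $I_r$ is nonempty, then
\begin{equation}\label{Ir}
\sum_{k\in I_r}w_k\le\bar w_{\min I_r}<2^{r/2}M .
\end{equation}
Let $P_I$ be the projection onto the blocks with indices in $I$. Starting block $k$ at level $r_k$, we obtain
\[
u=\sum_kP_{\{k\}}\pi_{r_k}u+\sum_{r\ge1}P_{I_r}\Lambda_ru .
\]

By \eqref{fu} and \eqref{Ir}, $\|f(P_{I_r}\Lambda_ru)\|_{L_{2^r}}\lesssim2^{r/2}M\|\Lambda_ru\|_2$. Lemma \ref{union} then yields
\[
\E\max_{u\in T}\sum_{r\ge1}f(P_{I_r}\Lambda_ru)\lesssim M\omega(T).
\]
The vector $P_{\{k\}}\pi_{r_k}u$ vanishes if $r_k=0$. Otherwise put $q=2^{r_k}$. This vector takes at most $2^q$ values, each of norm at most $a_k$, so \eqref{fu} gives
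\[
\E\max_{u\in T}f(P_{\{k\}}\pi_{r_k}u)\le2a_k\big(w_k+C\sqrt q\,M\big)\lesssim a_k\bar w_k .
\]
Adding these bounds completes the proof.
\end{proof}

\begin{mypro}\label{upper}
Let $\eta$ have independent symmetric square integrable entries, and let $\tau\ge1$. Then
\[
\E Y_\cA(\eta)\lesssim\E Y_\cA(\eta^{(0)})+MS_\tau(\cA,\eta)+\big(w_\cA(\eta^{(0)})+W_\tau(\cA,\eta)\big)\E N_\cA(\eta).
\]
\end{mypro}

\begin{proof}
By contraction and Fatou's lemma, we may assume that $\eta^{(k)}=0$ for $k>k_0$. Write $\eta^{\ge k}=\sum_{j\ge k}\eta^{(j)}$. Grouping the pairs of layers by their smaller index gives
\begin{equation}\label{pairs}
\la A\eta,A\tilde\eta\ra=\la A\eta^{(0)},A\tilde\eta^{(0)}\ra+\sum_{k\ge0}\la A\eta^{(k)},A\tilde\eta^{\ge k\vee1}\ra+\sum_{k\ge0}\la A\eta^{\ge k+1},A\tilde\eta^{(k)}\ra .
\end{equation}
For the first sum, condition on $\tilde\eta$ and apply Proposition \ref{chainrule} with
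\[
x^k=\eta^{(k)}/t_k,\qquad u_k(A)=t_kA\tilde\eta^{\ge k\vee1},\qquad T=\{u(A):A\in\cA\}\cup\{0\}.
\]
Each $\eta_i$ belongs to only one layer, so $\|X_i\|_2\le1$.

Put $z_j(A)=t_jA\tilde\eta^{(j)}$ for $j\ge1$. Then $u_k=\sum_{j\ge k\vee1}2^{k-j}z_j$, and by Young's inequality the linear map $z\mapsto u$ has norm at most $2$. Hence $\omega(T)\le2\,\E_g\sup_A|\sum_j\la g_j,z_j(A)\ra|$, and $\E\,\omega(T)\le2S_\tau(\cA,\eta)$. Also, $\E a_k\le t_k\E N_\cA(\eta)$ by contraction, and
\[
\sum_kt_k\sum_{j\ge k}w_\cA(x^j)=\sum_jw_\cA(\eta^{(j)})\sum_{k\le j}\frac{t_k}{t_j}\le2\sum_{j\ge0}w_\cA(\eta^{(j)}).
\]
This bounds the first sum in \eqref{pairs}. For the second, exchange $\eta$ and $\tilde\eta$ and replace $k\vee1$ by $k+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $\tau\ge1$, and put $G=\Gamma_\tau+W_\tau$, $U=U(\tau)$ and $\cB=\cA-\cA$. Note that $\gamma_2\le G\le\sqrt U$.

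\emph{Step 1: expectations over $\cB$.} We apply Proposition \ref{bottom} to $\zeta^{(0)}$. If $\Gamma_\tau=\tau^{1-\alpha/2}\gamma_2$, take $|B|_r=\tau^{1-\alpha/2}2^{r/2}\|B\|$ and use Lemma \ref{layers}(ii).

Otherwise take $|B|_r=2^{r/2}\|B\|+b_r\|B\|_c$, and use Lemma \ref{layers}(i) together with $\|B^\top v\|_\infty\le\|B\|_c\|v\|_2$. To build the admissible sequence, let $(T_r')$ and $(T_r'')$ be nearly optimal for $\gamma_2$ and $\gamma^c_{\alpha,\tau}$. For $r\ge1$ and each $(A',A'')\in T'_{r-1}\times T''_{r-1}$, put into $\cA_r$ one minimizer $A_0$ over $\cA$ of
\[
\psi(A)=2^{r/2}\|A-A'\|+b_r\|A-A''\|_c .
\]
Set $\cA_0=\cA_1$. Since $|A-A_0|_r\le2\psi(A)$ for all $A\in\cA$, the sum in Proposition \ref{bottom} is at most $C(\alpha)\Gamma_\tau$.

In both cases,
\[
w_\cB(\zeta^{(0)})\lea\Gamma_\tau,\qquad \E Y_\cB(\zeta^{(0)})\lea\Gamma_\tau\E N_\cB(\zeta).
\]
The radii and widths of $\cB$ are at most twice those of $\cA$. Proposition \ref{upper} thus gives $\E Y_\cB(\zeta)\lea G\,\E N_\cB(\zeta)+MS_\tau$. Insert \eqref{self} for $\cB$ and solve the resulting quadratic inequality. Together with the triangle inequality for $w_\cB$, this gives
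\begin{equation}\label{step1}
\E Y_\cB(\zeta)\lea U,\qquad \E N_\cB(\zeta)\lea M_F+\sqrt U,\qquad w_\cB(\zeta)\lea G .
\end{equation}

\emph{Step 2: moments over $\cA$.} The level $r$ of \eqref{gamma} with $2^r\le p<2^{r+1}$ shows that at most $e^p$ spectral balls of radius $2\gamma_2/\sqrt p$ cover $\cA$. Intersect this cover with a cover by at most $e^p$ balls of $\|\cdot\|_c$ of radius $2\epsilon_p$, and choose a point of $\cA$ in each cell that meets $\cA$. We get $\cA\subset\mathcal C+\cR$, where
\[
\mathcal C\subset\cA,\qquad|\mathcal C|\le e^{2p},\qquad\cR\subset\cB,\qquad\rho_p(\cR)\lesssim\beta:=G+p^{1/\alpha}\epsilon_p .
\]
A maximum over $\mathcal C$ costs at most a factor $e^2$ in $L_p$. Therefore
\[
\|Y_\cA(\zeta)\|_{L_p}\lesssim\max_{A_0\in\mathcal C}\Big(\|\la A_0\zeta,A_0\tilde\zeta\ra\|_{L_p}+\Big\|\sup_{R\in\cR}|\la R\zeta,A_0\tilde\zeta\ra|\Big\|_{L_p}\Big)+\|Y_\cR(\zeta)\|_{L_p}.
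\]
Write $\rho=\rho_p(\cA)$. The matrix $A_0^\top A_0$ has column norms at most $MM_c$ and entries at most $M_c^2$ in absolute value. So Lemma \ref{KLlem} gives
\[
\|\la A_0\zeta,A_0\tilde\zeta\ra\|_{L_p}\lea\sqrt p\,Q+\rho^2 .
\]
Using \eqref{WS} first in $\zeta$ and then in $\tilde\zeta$, together with \eqref{step1},
\[
\Big\|\sup_{R\in\cR}|\la R\zeta,A_0\tilde\zeta\ra|\Big\|_{L_p}\lea\big(w_\cB(\zeta)+\rho_p(\cR)\big)\big\|\|A_0\tilde\zeta\|_2\big\|_{L_p}\lea\beta(M_F+\rho).
\]
By Lemma \ref{tails} and \eqref{step1},
\[
\|Y_\cR(\zeta)\|_{L_p}\lea U+\beta(M_F+\sqrt U+\beta).
\]
Now $\beta\le\sqrt U+\rho$ and $\beta M_F\le U+p^{1/\alpha}\epsilon_pM_F$. Hence
\[
\|Y_\cA(\zeta)\|_{L_p}\lea U+\sqrt p\,Q+\rho^2+p^{1/\alpha}\epsilon_pM_F .
\]
Apply Lemma \ref{dec} and take the infimum over $\tau$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $X$ be a random vector with centered uncorrelated coordinates of variance at most $\mu^2$, and let $T$ span a space of dimension at most $d$. Projecting $X$ onto that space gives
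\begin{equation}\label{proj}
\E\sup_{t\in T}|\la X,t\ra|\le\mu\sqrt d\,\sup_{t\in T}\|t\|_2 .
\end{equation}
Let $\eta$ have independent symmetric entries, and put $\mu_\tau^2=\max_i\E\eta_i^4\mathbf 1_{\{|\eta_i|>\tau\}}$. For $k\ge1$, the entries of $\eta^{(k)}$ have variance at most $\mu_\tau^2/t_{k-1}^2$. The matrix $\sum_{k\ge1}t_kg_k(\eta^{(k)})^\top$ has uncorrelated entries of variance at most $4\mu_\tau^2$. Using \eqref{proj} for $T=\{A^\top v:A\in\cA\}$ and for $T=\cA$, we get
\begin{equation}\label{dim}
W_\tau(\cA,\eta)\le2\mu_\tau\sqrt d\,M,\qquad S_\tau(\cA,\eta)\le2\mu_\tau\sqrt d\,M_F .
\end{equation}
For $\eta=\zeta$ we have $\mu_\tau\lea e^{-\tau^\alpha/4}$. Choose $\tau^\alpha=2\ell$, so that $\mu_\tau\sqrt d\,M\lea\gamma_2\le\Gamma_*$. Since $\gamma^c_{\alpha,\tau}\le\min\{\gamma^c_\alpha,\tau^{1-\alpha}\gamma_1^c\}$, we also have $\Gamma_\tau\lea\Gamma_*$. Thus $U(\tau)\lea\Gamma_*(\Gamma_*+M_F)$.
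\end{proof}

\begin{proof}[Proof of Theorem \ref{four}]
Adding $0$ to $\cA$ changes $\gamma_2+M$ by at most a constant factor, so assume $0\in\cA$. Put $\eta=(\varepsilon_i\xi_i)_i$ and $\nu=\|N_\cA(\eta)\|_{L_2}$. By Hoeffding's inequality, Proposition \ref{bottom} applies to $\eta^{(0)}$ with $|B|_r=\tau2^{r/2}\|B\|$. Proposition \ref{upper} and \eqref{dim} then give
\[
\E Y_\cA(\eta)\lesssim G(\nu+M_F).
\]
By \eqref{off} and symmetrization, both $\E Z_\cA(\xi)$ and $\E Z_\cA(\eta)$ are at most
\[
16\,\E Y_\cA(\eta)+2\,\E\sup_{A\in\cA}\Big|\sum_i\varepsilon_i\xi_i^2\|Ae_i\|_2^2\Big| .
\]

We split the last sum according to the size of $|\xi_i|$. For the terms with $|\xi_i|\le\tau$, use \eqref{Rud} conditionally on $\xi$, with $T=\{(\|Ae_i\|_2)_i:A\in\cA\}$. Here $\gamma_2(T,\|\cdot\|_\infty)\le\gamma_2$ and $\sup_A\|AD_\xi\|_F^2\le\E_\varepsilon N_\cA(\eta)^2$. So these terms contribute at most $C\tau\gamma_2\nu$.

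For the other terms put $y_i=\xi_i^2\mathbf 1_{\{|\xi_i|>\tau\}}$. For $A,A'\in\cA$,
\[
\sum_iy_i^2\big(\|Ae_i\|_2^2-\|A'e_i\|_2^2\big)^2\le4M^2\|(A-A')D_y\|_F^2 .
\]
Let $\mathbf G$ be an independent standard Gaussian $m\times n$ matrix. By \eqref{MM} and \eqref{proj}, these terms contribute at most
\[
CM\,\E\sup_{A\in\cA}|\la A,\mathbf GD_y\ra|\le CM\mu_\tau\sqrt d\,M_F .
\]

Altogether, $\E Z_\cA(\xi)+\E Z_\cA(\eta)\lesssim G(\nu+M_F)$. Since $\nu^2\le M_F^2+\E Z_\cA(\eta)$, we get $\nu\lesssim G+M_F$, and the first claim follows. For \eqref{BY}, take $\tau=1$ and use the volumetric bound $\gamma_2\lesssim\sqrt d\,M$.
\end{proof}

\section{Applications}

Let $n\ge3$ and read indices modulo $n$. Fix a set $\Omega$ of $m$ indices. The partial random circulant matrix generated by a random vector $\xi$ is
\[
\Phi=m^{-1/2}(\xi_{l-j})_{l\in\Omega,\ j\le n}.
\]
Its restricted isometry constant is $\delta_s=\sup_{x\in D_{s,n}}|\|\Phi x\|_2^2-\|x\|_2^2|$.

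For subgaussian $\xi$, the condition $m\gtrsim_L\delta^{-2}s\log^2(2s)\log^2n$ ensures that $\delta_s\le\delta$ with high probability \cite{KMR}. For $0<\alpha\le1$, Theorem 4.1 of \cite{DS} requires $m\gtrsim_{\alpha,L}\delta^{-2}s^{2/\alpha}\log^{4/\alpha}n$. Corollary \ref{cor} and \eqref{par} below already reduce this to $\delta^{-2}s\log^2(2s)\log^{1+2/\alpha}n$. Using Proposition \ref{upper} directly gives more.

\begin{mytheo}\label{RIP}
Let $0<\alpha\le1$, $0<\delta\le1$ and $1\le s\le n$.

(i) Let $\xi$ have independent centered entries of variance $1$ with $\|\xi_i\|_{\Psi_\alpha}\le L$. If
\begin{equation}\label{rows}
m\ge C(\alpha,L)\,\frac{s}{\delta^2}\Big(\log^{2/\alpha}\frac{en}s+\log^2(2s)\log^2n\,\log^{2/\alpha-1}\frac{2\log n}\delta\Big),
\end{equation}
then
\[
\PP\{\delta_s>\delta\}\le\exp\Big(-c(\alpha,L)\min\big\{\delta^2m/s,\ (\delta^2m)^{\alpha/2}\big\}\Big).
\]

(ii) If $\xi=\zeta/\|\zeta_1\|_{L_2}$ and $\PP\{\delta_s\le1\}\ge1/2$, then $m\ge c(\alpha)s\log^{2/\alpha}(en/s)$.
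\end{mytheo}

Fix $\alpha<1/2$, $\delta$ and $\epsilon>0$. For $s\le n^{1-\epsilon}$ the first term of \eqref{rows} dominates, so for the Weibull generator the required number of rows has order exactly $s\log^{2/\alpha}n$, for every $\Omega$. For $1/2\le\alpha\le1$, a logarithmic gap between (i) and (ii) remains in general.

Put $h=\log n$, $V_x=(x_{l-i})_{l\in\Omega,\,i\le n}$ and $\cA=\{V_x:x\in D_{s,n}\}$. Then $V_x\xi=\sqrt m\,\Phi x$ and $m\delta_s=Z_\cA(\xi)$. Moreover,
\begin{equation}\label{par}
M\le\sqrt s,\qquad M_c\le1,\qquad M_F=\sqrt m,\qquad\gamma_2\lesssim\sqrt s\,\log(2s)\,h,
\end{equation}
where the last bound is proved in Section 4 of \cite{KMR}. The main step is an estimate for the large entries.

\begin{mylem}\label{large}
Let $s\le m$, $\tau\ge1$, $\theta=\zeta-\zeta^{(0)}$ and $\sigma=e^{-\tau^\alpha/4}$. Then
\[
\E N_\cA(\theta)\lea\sqrt s\,\log^{1/\alpha}(en/s)+h^{9/\alpha}\sigma\sqrt m .
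\]
\end{mylem}

\begin{proof}
Put $J=1+\sigma\sqrt m$. We have $\E\theta_i^2\lea\sigma^2$, $\|\|\theta\|_\infty\|_{L_8}\lea h^{1/\alpha}$ and $\E e^{|\theta_i|^\alpha/2}\le1+2\sigma^2$. So $\Sigma=\max_j\sum_{l\in\Omega}|\theta_{l-j}|^\alpha$ satisfies $\E e^{\Sigma/2}\le ne^{2m\sigma^2}$, and hence $\|\Sigma\|_{L_2}\lesssim hJ^2$. By Cauchy-Schwarz,
\begin{equation}\label{shift}
\E\max_j\sum_{l\in\Omega}|\theta_{l-j}|^b\le\E\big(\|\theta\|_\infty^{b-\alpha}\Sigma\big)\lea h^{b/\alpha}J^2,\qquad b=2,4 .
\end{equation}
In particular, $F=\sup_{\|x\|_2\le2}\|V_xD_\theta\|_F$ satisfies $\|F\|_{L_2}\lea h^{1/\alpha}J$.

Suppose first that $\sqrt s\le h^{8/\alpha}$. Then $h\lea\log(en/s)$. Since $N_\cA(\theta)\le\sqrt s\max_j\|V_{e_j}\theta\|_2$, \eqref{shift} gives $\E N_\cA(\theta)\lea\sqrt s\,h^{1/\alpha}J$, which is enough.

From now on let $\sqrt s>h^{8/\alpha}$. Let $r_0$ be the largest integer with $2^{r_0/2}\le\sqrt s\,h^{-3/\alpha}$, so that $0\le r_0\lesssim h$. Pass to a finite subfamily containing $0$. By \eqref{par}, it has a chain with $\|A-\pi_rA\|\lesssim2^{-r/2}\sqrt s\,h^2$. With $\cR=\{A-\pi_{r_0}A:A\in\cA\}$,
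\begin{equation}\label{split}
N_\cA(\theta)\le\sum_{r=1}^{r_0}\max_{A\in\cA}\|(\Lambda_rA)\theta\|_2+N_\cR(\theta).
\end{equation}

\emph{The increments.} Each $\Lambda_rA$ equals $V_x$ for some $x$ with $\|x\|_2\le2$. Let
\[
T_r=\{(\Lambda_rA)^\top v:A\in\cA,\ \|v\|_2\le1\},
\]
and let $\mathcal K$ be the complex absolute convex hull of the characters of $\mathbb Z_n$. The elements of $T_r$ are convolutions, so Parseval's identity and Cauchy-Schwarz give $T_r\subset2\mathcal K$. By Maurey's empirical method (see \cite{RV08,KMR}) and by volume, the logarithm of the covering number of $\mathcal K$ in $l_\infty$ at radius $u\le1$ is at most $C\min\{h^2/u^2,\,n\log(3/u)\}$. Dudley's integral then gives $\gamma_2(T_r,\|\cdot\|_\infty)\lesssim h^2$.

Put $E_r=\E\max_A\|(\Lambda_rA)D_\theta\|^2=\E\sup_{y\in T_r}\|D_\theta y\|_2^2$. By symmetrization and \eqref{Rud},
\[
E_r\lea\sigma^22^{-r}sh^4+h^{2+1/\alpha}\sqrt{E_r},\qquad\text{so}\qquad\sqrt{E_r}\lea\sigma2^{-r/2}\sqrt s\,h^2+h^{3/\alpha}.
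\]
Now apply Lemma \ref{convex} with $q=2^r$ to the signs of the $\theta_i$, given their absolute values. There are at most $4^{2^r}$ increments at level $r$, so
\[
\E\max_A\|(\Lambda_rA)\theta\|_2\lesssim\E F+2^{r/2}\sqrt{E_r}.
\]
Since $\sigma\sqrt s\le J$, the sum in \eqref{split} has expectation at most $C(\alpha)(h^{3/\alpha}J+\sqrt s)$.

\emph{The remainder.} We have $\theta^{(0)}=0$, $\theta^{(k)}=\zeta^{(k)}$ for $k\ge1$, and $\cR\subset\cA-\cA$. So \eqref{off} and Proposition \ref{upper} give
\[
\E N_\cR(\theta)^2\lesssim\E F^2+M(\cR)S_\tau+W_\tau\,\E N_\cR(\theta).
\]
Since $M(\cR)\lesssim h^{5/\alpha}$, it follows that
\begin{equation}\label{rest}
\E N_\cR(\theta)\lea h^{1/\alpha}J+\big(h^{5/\alpha}S_\tau\big)^{1/2}+W_\tau .
\end{equation}

The family $\cA$ lies in the absolute convex hull of the matrices $\sqrt s\,V_{e_j}$. Given $\zeta$, the variable $\sum_{k\ge1}t_k\la g_k,V_{e_j}\zeta^{(k)}\ra$ is Gaussian with variance at most $4\sum_{l\in\Omega}\theta_{l-j}^4$. Hence \eqref{shift} gives $S_\tau\lea\sqrt{sh}\,h^{2/\alpha}J$. The middle term of \eqref{rest} is therefore at most $C(\alpha)(\sqrt s+h^{8/\alpha}J)$.

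To bound $W_\tau$, let $q=2\log(en/s)$, $\|v\|_2\le1$ and $X_j=\sum_{l\in\Omega}v_l\zeta^{(k)}_{l-j}$. By H\"older's inequality,
\[
\E\sup_{x\in D_{s,n}}|\la v,V_x\zeta^{(k)}\ra|\le s^{1/2-1/q}\,\E\Big(\sum_j|X_j|^q\Big)^{1/q}\le\sqrt{es}\,\max_j\|X_j\|_{L_q}.
\]
Lemma \ref{layers}(iii) now gives $W_\tau\lea\sqrt s\,\log^{1/\alpha}(en/s)$.

Collecting the bounds, $\E N_\cA(\theta)\lea\sqrt s\,\log^{1/\alpha}(en/s)+h^{8/\alpha}J$. This proves the lemma, because $h^{8/\alpha}<\sqrt s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{RIP}]
(i) Let $\kappa=c_0\delta$, where $c_0=c_0(\alpha,L)\le1/2$ is chosen below. Take $\tau^\alpha=4\log(h^{9/\alpha}/\kappa)$. Then $\tau\ge1$, $h^{9/\alpha}\sigma=\kappa$ and $\tau^\alpha\lesssim_{\alpha,L}\log(2h/\delta)$. If the constant in \eqref{rows} is large enough in terms of $\alpha$ and $c_0$, then \eqref{par} and Lemma \ref{large} give
\[
\tau^{1-\alpha/2}\gamma_2+\E N_\cA(\theta)\lea\kappa\sqrt m .
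\]
By Cauchy-Schwarz, contraction, Proposition \ref{bottom} and Lemma \ref{layers}(ii),
\[
\E Y_\cA(\zeta)\le\E Y_\cA(\zeta^{(0)})+2\,\E N_\cA(\theta)\,\E N_\cA(\zeta)\lea\kappa\sqrt m\,\E N_\cA(\zeta).
\]
Together with \eqref{self}, this yields $\E N_\cA(\zeta)\lea\sqrt m$ and $\E Y_\cA(\zeta)\lea\kappa m$.

Let $p=\min\{\kappa^2m/s,(\kappa^2m)^{\alpha/2}\}$. Then $p\ge2$ by \eqref{rows}, and $\rho_p(\cA)\le2\kappa\sqrt m$. Lemmas \ref{tails} and \ref{dec} give $\|\delta_s\|_{L_p}\le C(\alpha)L^2\kappa$. Choose $c_0$ so that the right side is at most $\delta/e$, and apply Markov's inequality.

(ii) Every row of $\sqrt m\,\Phi$ is a permutation of $\xi$. Testing on the $s$ largest entries of one row gives
\[
m(1+\delta_s)\ge\|\zeta_1\|_{L_2}^{-2}\sum_{i\le s}(\zeta_i^*)^2 .
\]
The event $\{\delta_s\le1\}$ meets the event in \eqref{top}, and the claim follows.
\end{proof}

\end{document}
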